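# Damping the Adversarial Momentum with the Adaptive Matrix Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The attack MI-FGSM is normally run with a constant step-size and decay factor $\mu=1$, so its momentum is never damped. The recent attack AdaMI replaces the sign function by a diagonal matrix that averages the squared momentum. Its analysis sends $\mu$ to zero and does not distinguish this matrix from the usual gradient-based one. In this paper, we show that the momentum-based matrix is itself a source of friction: every change in the matrix lowers an explicit energy. As a result, AdaMI, with unnormalized gradients and with its momentum truncated at the boundary, maximizes concave objectives with $\mu=1$ and all parameters constant. For nonsmooth objectives and stochastic gradients, its last iterate has error $O((\log T/T)^{1/3})$. No choice of constant parameters beats $(T\log T)^{-1/3}$, so the exponent $1/3$ is exact. For smooth objectives and exact gradients, the error is $O(\sqrt{\log T/T})$. In contrast, the long-run worst-case errors of the sign function and of the gradient-based matrix stay above an absolute constant, however their constant parameters are tuned.

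## I. Introduction

Many adversarial examples are generated by momentum ascent on a loss function over a box. The prototype is MI-FGSM [2], which descends from the heavy-ball (HB) method [3]. HB settles at an optimum because a decay factor $\mu<1$ acts as friction. The standard choice in MI-FGSM is $\mu=1$, which removes this friction.

Tao, Long, Liu, Li and Tao [1] proposed AdaMI, which scales the momentum by an exponential moving average (EMA) of its own square. They compare it experimentally with AdaMI-G, which averages squared gradients as Adam does [4]. Their convergence statement uses $\mu_t=\mu\lambda^{t-1}$ with $\lambda<1$ and a decreasing step-size. Their proof treats the iteration without any matrix, and they argue that the choice of matrix is immaterial. However, the momentum-based matrix feeds the momentum back into its own scaling, with a delay. *Can this feedback replace the missing friction? If so, how fast is an attack that has no other damping?*

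The convergence results known to us do not answer these questions. The same matrix appeared earlier in AdaMomentum [5], whose convex regret bound assumes a monotone matrix and grows like $(1-\beta_1)^{-3}$ in the momentum factor $\beta_1$. The convergent attack of [6] relies on decaying steps. Signed momentum with a fixed factor below one can fail on convex Lipschitz functions [7], [8]. It converges asymptotically when the friction is proportional to a vanishing step-size [8].

Energy arguments are closer to our approach. For the continuous-time limit of Adam, the standard energy decreases provided that the friction is large enough relative to the EMA rate [9]. Friction-adaptive descent [10], [11] also keeps an EMA of the squared momentum, but inserts it into the momentum equation as an explicit friction coefficient. Rates for such dynamics without linear friction are given in [12]. Frictionless Hamiltonian descent [13] resets the velocity. All these methods damp the momentum directly. In our setting, the momentum is the plain sum of all past gradients until the boundary is reached.

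Our contributions are as follows.

- We prove an exact dissipation identity for the momentum-based matrix. It holds for every decay factor.
- We derive last-iterate bounds that are uniform over all decay factors between the EMA parameter and $1$. As far as we know, they are the first guarantees for an Adam-type scaling with undamped momentum and constant parameters.
- We prove a lower bound that matches the nonsmooth rate up to a factor $(\log T)^{2/3}$. We also show that MI-FGSM and AdaMI-G admit no vanishing bound in this regime.

## II. The Optimization Problem

We maximize a loss $J$ over a box $\mathbf Q\subset\mathbb R^d$ whose sides have length at most $D$. An $\ell_\infty$ attack with budget $\epsilon$ has $D=2\epsilon$. Let $x^*$ be a maximizer, and write
$$F(x)=J(x^*)-J(x).$$
The attack starts at some $x_1\in\mathbf Q$ and receives a possibly random gradient $g_t$ at $x_t$. We write $\mathbb E_t$ for the expectation given $g_1,\dots,g_t$. As in [1], the objective is taken to be concave.

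**Assumption 1.** $J$ is concave, $\mathbb E_{t-1}[g_t]$ is a supergradient of $J$ at $x_t$, and $\mathbb E_{t-1}[g_{t,i}^2]\le G^2$ for every coordinate $i$.

In particular, $F(x_1)\le dGD$. Since an undamped method may pass through the optimum and leave again, we measure the accuracy that it keeps from time $T$ on:
$$\mathcal E(T)=\inf_{\text{constant parameters}}\ \sup_{\text{instances}}\ \sup_{t\ge T}\ \mathbb E F(x_t).$$

## III. Momentum-based Attacks

All operations below are element-wise. The three attacks considered in [1] share the momentum $m_t=\mu_t m_{t-1}+g_t/\|g_t\|_1$ and the update $x_{t+1}=P_{\mathbf Q}(x_t+\alpha u_t)$. MI-FGSM takes $u_t=\operatorname{sign}(m_t)$. The other two take $u_t=m_t/\sqrt{v_t+\delta}$, where $m_0=v_0=0$ and
$$\text{AdaMI-G: }\ v_t=\beta v_{t-1}+(1-\beta)g_t^2,\qquad \text{AdaMI: }\ v_t=\beta v_{t-1}+(1-\beta)m_t^2 .$$
We analyze the following form of AdaMI.

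> **Algorithm 1** (AdaMI with projected momentum)
>
> **Input:** $\alpha>0$, $\beta\in[0,1)$, $\delta>0$ and decay factors $\mu_t\in[0,1]$.
>
> **Initialize:** $m_0=v_0=0$ and $x_1\in\mathbf Q$.
>
> **For** $t=1,2,\dots$, with $U_t(z)=z/\sqrt{\beta v_{t-1}+(1-\beta)z^2+\delta}$:
> 1. $p_t=\mu_t m_{t-1}+g_t$.
> 2. $x_{t+1}=P_{\mathbf Q}(x_t+\alpha U_t(p_t))$.
> 3. Define $m_t$ by $x_{t+1}=x_t+\alpha U_t(m_t)$.
> 4. $v_t=\beta v_{t-1}+(1-\beta)m_t^2$.

Algorithm 1 differs from AdaMI in two ways.

First, the gradient is not normalized. When $\|g_t\|_1$ is constant, this only rescales $\delta$. In general, normalization is incompatible with Assumption 1. For example, a scalar gradient equal to $3$ with probability $1/3$ and to $-1$ otherwise has a positive mean but a negative mean sign (cf. [14]).

Second, a clipped coordinate stores only the momentum that it used, as in the two-point form of projected HB. Since $U_t$ is odd and strictly increasing, $m_t=p_t$ in every unclipped coordinate. In every coordinate,
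$$m_t\in[0,1]\cdot p_t,\qquad (p_t-m_t)(x_{t+1}-x^*)\ge0. \tag{1}$$

Neither change helps the other two attacks.

**Proposition 1.** There is an absolute constant $c>0$ with the following property. For MI-FGSM or AdaMI-G with $\mu_t=1$ and any constant parameters, some instance on $[-2,2]$ with $g_t\in\{-1,1\}$ satisfies Assumption 1 and
$$\limsup_{t\to\infty}\mathbb EF(x_t)\ge c.$$
This remains true if the momentum is multiplied by any factor in $[0,1]$ after a clipped step.

## IV. The Connection between the Adaptive Matrix and Friction

Fix a coordinate, and put
$$h=1-\beta,\qquad s_t=\sqrt{v_t+\delta},\qquad r_t=\sqrt{m_t^2+\delta}.$$
Then $s_t^2=\beta s_{t-1}^2+hr_t^2$ and $x_{t+1}-x_t=\alpha m_t/s_t$. Thus $s_t$ acts as a mass.

The kinetic energy $m_t^2/(2s_t)$ rises whenever the mass falls. We therefore assign energy to the matrix as well:
$$K(m,s)=\frac{m^2+\delta}{2s}+\frac s2 .$$
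This is the classical majorant of $\sqrt{m^2+\delta}$ from reweighted least squares [15].

**Lemma 1.** For every $\beta\in[0,1)$ and all decay factors,
$$K(m_t,s_{t-1})-K(m_t,s_t)=\frac{(s_t-s_{t-1})^2}{2h}\Big(\frac1{s_{t-1}}+\frac{\beta}{s_t}\Big).$$

*Proof.* The left side equals $(s_t-s_{t-1})(r_t^2-s_ts_{t-1})/(2s_ts_{t-1})$. The recursion for $s_t$ gives $h(r_t^2-s_ts_{t-1})=(s_t-s_{t-1})(s_t+\beta s_{t-1})$. ∎

So energy is lost whether the matrix grows or shrinks. The loss vanishes only while $|m_t|$ stays constant. In a box, a moving coordinate must eventually turn around or stop, and this changes $|m_t|$. The next section makes this observation quantitative.

## V. The Undamped AdaMI

For $\rho>0$, define the **effective friction**
$$\kappa(\rho)=2^{-14}\min\Big\{h,\ \frac{\alpha^2}{hD^2},\ \frac{\alpha h\rho}{GD}\Big\}.$$
We have not optimized numerical constants.

**Theorem 1.** Let Assumption 1 hold, let $\beta\in[1/2,1)$ and $\mu_t\in[\beta,1]$, and put $\kappa=\kappa(\sqrt\delta)$. For all $t\ge1$, Algorithm 1 satisfies
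$$\mathbb EF(x_t)\le 2e^{-\kappa t/2}F(x_1)+d\alpha\Big(171\sqrt\delta+\frac{6G^2}{\kappa\sqrt\delta}\Big).$$
In particular, suppose $\eta=(2^{14}\log T/T)^{1/3}\le1/2$, and take
$$1-\beta=\eta^2,\qquad \alpha=D\eta^{5/2},\qquad \delta=G^2\eta^{-3}.$$
Then $\sup_{t\ge T}\mathbb EF(x_t)=O\big(dGD(\log T/T)^{1/3}\big)$.

This tuning uses a large $\delta$. For smooth objectives and exact gradients, a tiny $\delta$, as in [1], is allowed.

**Theorem 2.** Let Assumption 1 hold with $g_t=\nabla J(x_t)$, where $\nabla J$ is $L$-Lipschitz in the Euclidean norm. Suppose $\eta=(2^{14}\log T/T)^{1/2}\le1/4$. Take $1-\beta=\eta$, $\alpha=D\eta^{3/2}$, any $\delta\in(0,G^2]$ and any $\mu_t\in[\beta,1]$. Then
$$F(x_{T+1})=O\Big(d\,(GD+LD^2)\,\eta+dLD^2\eta^2\log\big(1+G^2T^2/\delta\big)\Big).$$

The exponent in Theorem 1 cannot be improved.

**Theorem 3.** There are absolute constants $c,C,T_0>0$ with the following property. Let $T\ge T_0$, and run Algorithm 1 with $\mu_t=1$ and any $\alpha>0$, $\beta\in[0,1)$ and $\delta>0$. Then some instance satisfying Assumption 1 has
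$$\max_{T\le t\le CT}\mathbb EF(x_t)\ge c\,dGD\,(T\log T)^{-1/3}.$$

The proofs are in the Appendix. After rescaling Proposition 1 and taking $d$ copies, we obtain the following comparison for $\mu_t=1$.

| Scaling of the momentum | $\mathcal E(T)/(dGD)$ |
|---|---|
| Sign function | $\Theta(1)$ |
| Gradient-based matrix | $\Theta(1)$ |
| Momentum-based matrix (Algorithm 1) | $T^{-1/3}$, up to factors $(\log T)^{\pm1/3}$ |

We add some remarks.

- Apart from the term $\alpha\sqrt\delta$, Theorem 1 has the form of a bound for HB with step-size $\alpha/\sqrt\delta$ and decay factor $1-\kappa$, although the actual decay factor may be $1$.
- The memory of the matrix must be neither too short nor too long. A short memory reproduces the sign function, and noise then sustains an error of roughly $\sqrt h$. A long memory barely notices a quick reversal of the momentum, which leaves an error of roughly $1/(hT)$. These effects balance at $h=T^{-2/3}$, and they are Cases 3 and 4 in the proof of Theorem 3.
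- Suitably damped HB attains the optimal rate $T^{-1/2}$ [16]. Theorem 3 therefore gives the price of leaving all damping to the matrix. Its instances depend on $T$ and on the parameters, and their noise is independent but not identically distributed.

## VI. Conclusion

The momentum-based adaptive matrix dissipates energy. This lets Algorithm 1 optimize with undamped momentum and constant parameters, at a worst-case rate with exponent exactly $1/3$. Neither the sign function nor the gradient-based matrix can do so. Our results concern concave optimization and make no claim about transferability. The best rate with exact gradients remains open, as does the behavior of AdaMI with both normalization and untruncated momentum.

## References

[1] W. Tao, S. Long, X. Liu, W. Li and Q. Tao, "Optimizing the adversarial perturbation with a momentum-based adaptive matrix," arXiv:2512.14188.

[2] Y. Dong et al., "Boosting adversarial attacks with momentum," CVPR, 2018.

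[3] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," USSR Comput. Math. Math. Phys., 1964.

[4] D. P. Kingma and J. Ba, "Adam: A method for stochastic optimization," ICLR, 2015.

[5] Y. Wang et al., "Rethinking Adam: A twofold exponential moving average approach," arXiv:2106.11514.

[6] W. Tao, Y. Dai, J. Huang and Q. Tao, "The power of decaying steps: Enhancing attack stability and transferability for sign-based optimizers," arXiv:2602.19096.

[7] T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos and R. M. Gower, "Muon does not converge on convex Lipschitz functions," arXiv:2605.08980.

[8] L. Lai, T. Lin and J. Zhang, "Nonsmooth optimization via orthogonalized momentum," arXiv:2609.13677.

[9] A. Barakat and P. Bianchi, "Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization," SIAM J. Optim., 2021.

[10] A. Karoni, B. Leimkuhler and G. Stoltz, "Friction-adaptive descent: A family of dynamics-based optimization methods," arXiv:2306.06738.

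[11] A. Karoni, R. Rajpal, B. Leimkuhler and G. Stoltz, "Adaptive momentum and nonlinear damping for neural network training," arXiv:2602.00334.

[12] R. Rajpal and B. Leimkuhler, "Low-rank friction for memory-efficient transformer pretraining," arXiv:2609.30342.

[13] J.-K. Wang, "Frictionless Hamiltonian descent and coordinate Hamiltonian descent for strongly convex quadratic problems," arXiv:2402.13988.

[14] S. P. Karimireddy, Q. Rebjock, S. U. Stich and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," ICML, 2019.

[15] I. Daubechies, R. DeVore, M. Fornasier and C. S. Güntürk, "Iteratively reweighted least squares minimization for sparse recovery," Comm. Pure Appl. Math., 2010.

[16] W. Tao, S. Long, G. Wu and Q. Tao, "The role of momentum parameters in the optimal convergence of adaptive Polyak's heavy-ball methods," ICLR, 2021.

[17] A. Haraux, *Systèmes dynamiques dissipatifs et applications*, Masson, 1991.

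[18] S. Gadat, F. Panloup and S. Saadane, "Stochastic heavy ball," Electron. J. Stat., 2018.

## Appendix

The recursion for $s_t$ gives $s_t^2\ge\beta s_{t-1}^2$, $s_t^2\ge hr_t^2$ and
$$h(r_t^2-s_t^2)=\beta(s_t^2-s_{t-1}^2). \tag{2}$$
Put $q=s_{t-1}^2/s_t^2$. Then $r_t^2/s_t^2-1=\beta(1-q)/h$ and $\beta q\le1$. Since $\log q\le q-1\le q\log q$, we obtain
$$\frac{r_t^2}{s_t^2}\le1+\frac\beta h\log\frac{s_t^2}{s_{t-1}^2},\qquad \Big|\frac{r_t}{s_t}-1\Big|\le\frac1h\Big|\log\frac{s_t^2}{s_{t-1}^2}\Big| . \tag{3}$$

### A. Convergence Analysis of Algorithm 1

Let $\beta\ge1/2$ and $\mu_t\in[\beta,1]$. Set $x_0=x_1$ and $s_{-1}=s_0=\sqrt\delta$. For a fixed coordinate and $t\ge0$, write $u_t=m_t/s_t$, $K_t=K(m_t,s_t)$ and
$$R_t=\frac{\beta(s_t-s_{t-1})^2}{2hs_t},\qquad N_t=\frac{(1-\mu_{t+1})m_t^2}{2s_t},\qquad X_t=\frac{(r_t-s_t)^2}{s_t}.$$
Note that $K_t=r_t+X_t/2\ge|m_t|$ and $s_t\le2K_t$. By (2) and $\beta s_{t-1}\le s_t$, we have $|s_t-s_{t-1}|\ge h|r_t-s_t|/2$. Hence
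$$|s_t-s_{t-1}|\le2\sqrt{hs_tR_t},\qquad X_t\le\frac{16R_t}h,\qquad (1-\mu_{t+1})|m_t|\le\sqrt{2hs_tN_t}. \tag{4}$$

In the proofs of the next two lemmas, $g,p,\mu$ carry the index $t+1$. All other suppressed time indices are $t$.

**Lemma 2.** For $t\ge0$,
$$K_{t+1}+R_{t+1}+N_t\le K_t+g_{t+1}u_t+g_{t+1}^2/s_t, \tag{5}$$
$$K_{t+1}+R_{t+1}+N_t\le K_t+g_{t+1}u_{t+1}. \tag{6}$$

*Proof.* Lemma 1 and (1) give $K_{t+1}+R_{t+1}\le K(p,s)$. Using $2|gm|\le m^2/2+2g^2$ and $\mu\ge1/2$, we get
$$p^2-m^2=2gm-2(1-\mu)gm+g^2-(1-\mu^2)m^2\le2gm+2g^2-(1-\mu)m^2 .$$
Dividing by $2s$ proves (5).

The function $K$ is jointly convex, so
$$K(\mu m,s)\ge K_{t+1}+u_{t+1}(\mu m-m_{t+1})+\frac{(r_{t+1}^2-s_{t+1}^2)(s_{t+1}-s)}{2s_{t+1}^2}.$$
The last term is at least $R_{t+1}$ by (2). The middle term is at least $-gu_{t+1}$ by (1). The left side is at most $K_t-N_t$. This proves (6). ∎

To turn dissipation into decay of the whole energy, we add two cross terms. The first is the classical one for damped oscillators [17], [18]. The second records how far a coordinate can still travel before it must turn around.

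Fix $\rho\ge\sqrt\delta$, and let $[a,b]$ be the side of $\mathbf Q$ in the chosen coordinate. Write $[z]_w$ for the projection of $z$ onto $[-w,w]$. Define
$$w_t=(s_t/2-\rho)_+,\qquad \Gamma(z,x)=\max_{y\in[a,b]}z(y-x),$$
$$P_t=m_t(x_{t+1}-x^*),\qquad B_t=\Gamma([m_t]_{w_{t-1}},x_t),\qquad \Psi_t=P_t+56B_t .$$
For $x\in[a,b]$, the function $\Gamma(\cdot,x)$ is nonnegative, positively homogeneous and $D$-Lipschitz.

**Lemma 3.** With $\kappa=\kappa(\rho)$,
$$\mathbb E_t\Psi_{t+1}\le\Psi_t+\mathbb E_t[g_{t+1}](x_{t+1}-x^*)-\alpha(K_t+R_t)+\frac\alpha\kappa(R_t+N_t)+Z_t,$$
where $Z_t=84\alpha\rho+2\alpha G/\sqrt h+56D\,\mathbb E_t(|g_{t+1}|-\rho/2)_+$.

*Proof.* To bound $P_{t+1}$, we use (1):
$$P_{t+1}\le p(x_{t+2}-x^*)=p(x_{t+1}-x^*)+\alpha pu_{t+1}.$$
If $|g|\le|m|$, then $pu_{t+1}\le\sqrt2p^2/s\le6m^2/s\le12K$. Otherwise $pu_{t+1}\le2|g|/\sqrt h$. Thus
$$P_{t+1}\le P_t+g(x_{t+1}-x^*)+D(1-\mu)|m|+12\alpha K+2\alpha|g|/\sqrt h. \tag{7}$$

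To bound $B_{t+1}$, put $\psi=[m]_w$. By (1), $B_{t+1}\le\Gamma([p]_w,x_{t+1})$. Also $\Gamma(\psi,x_{t+1})=\Gamma(\psi,x_t)-\alpha\psi u$, and $|w_t-w_{t-1}|\le\sqrt{hsR}$ by (4). Therefore
$$B_{t+1}\le B_t-\alpha\psi u+D\sqrt{hsR}+D(1-\mu)|m|+D\big|[m+g]_w-\psi\big|. \tag{8}$$

We claim that
$$\big|[m+g]_w-\psi\big|\le\frac{8|g|X}\rho+\Big(|g|-\frac\rho2\Big)_+,\qquad K\le4\psi u+16X+6\rho. \tag{9}$$

The first inequality is trivial if $w=0$, so let $s>2\rho$. If $r\le3s/4$, then $X\ge s/16>\rho/8$, and the left side is at most $|g|$. If $r>3s/4$, then $|m|\ge r-\rho>w+\rho/2$, and the left side is at most $(|g|-\rho/2)_+$.

For the second inequality, note that $\psi u\ge0$, and distinguish three cases.

- If $r\le3s/4$, then $K\le s\le16X$.
- If $s\le4\rho$, then $K\le X+3s/2\le X+6\rho$.
- Otherwise $|\psi|=w\ge s/4$. So $4\psi u\ge|m|$, while $K\le|m|+\rho+X/2$.

Combining (7)–(9) with (4), we obtain
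$$\begin{aligned}\mathbb E_t\Psi_{t+1}\le{}&\Psi_t+\mathbb E_t[g](x_{t+1}-x^*)-2\alpha K+Z_t\\&+D\sqrt{hs}\,\big(57\sqrt{2N}+56\sqrt R\big)+\Big(224\alpha+\frac{448GD}\rho\Big)\frac{16R}h .\end{aligned}$$
The square-root term is at most
$$100D\sqrt{hs(R+N)}\le\alpha K+5000\,hD^2(R+N)/\alpha.$$
Each of $1$, $1/h$, $hD^2/\alpha^2$ and $GD/(\alpha h\rho)$ is at most $2^{-14}/\kappa$. The lemma follows because $1+5000+3584+7168<2^{14}$. ∎

Summing over the coordinates, define
$$W_t=\sum_i\big[\alpha(K_{t,i}+R_{t,i})+\kappa\Psi_{t,i}\big].$$
We have $|\Psi_t|\le57DK_t$. The first two terms in the definition of $\kappa$ give $\kappa D\le2^{-14}\alpha$. Hence
$$0\le W_t\le2\alpha\sum_i(K_{t,i}+R_{t,i}),\qquad W_0=d\alpha\sqrt\delta. \tag{10}$$

*Proof of Theorem 1.* Take $\rho=\sqrt\delta$. Since $(|g|-\rho/2)_+\le g^2/(2\rho)$ and $2G/\sqrt h\le\rho+G^2/(h\rho)$,
$$\kappa Z_t\le85\kappa\alpha\rho+2\alpha G^2/\rho.$$
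Add $\alpha$ times (5) to $\kappa$ times Lemma 3, and use (10). With $\bar g=\mathbb E_t g_{t+1}$, this gives
$$\mathbb E_tW_{t+1}\le(1-\tfrac\kappa2)W_t+\langle\bar g,x_{t+1}-x_t\rangle+\kappa\langle\bar g,x_{t+1}-x^*\rangle+d\alpha\Big(85\kappa\rho+\frac{3G^2}\rho\Big).$$
Because $\bar g$ is a supergradient at $x_{t+1}$, the two inner-product terms sum to at most $F(x_t)-(1+\kappa)F(x_{t+1})$. Thus $\mathcal L_t=(1+\kappa)F(x_t)+W_t$ satisfies
$$\mathbb E\mathcal L_{t+1}\le(1-\tfrac\kappa2)\,\mathbb E\mathcal L_t+d\alpha(85\kappa\rho+3G^2/\rho).$$
Iterating from $t=0$ proves the first bound.

For the stated parameters, $\kappa=2^{-14}\eta^3=\log T/T$. Also $\alpha\sqrt\delta=GD\eta$ and $\alpha G^2/(\kappa\sqrt\delta)=2^{14}GD\eta$, which proves the second bound. ∎

*Proof of Theorem 2.* Take $\rho=G\eta^{-1/2}\ge\max\{2G,\sqrt\delta\}$. Then $\kappa=2^{-14}\eta^2=\log T/T$ and $Z_t=86GD\eta$. Smoothness gives
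$$\alpha\langle g_{t+1},u_{t+1}\rangle\le F(x_{t+1})-F(x_{t+2})+\tfrac12L\alpha^2\|u_{t+1}\|^2.$$
We now use (6) in place of (5). For $\mathcal L_t=F(x_{t+1})+W_t$, we get
$$\mathcal L_{t+1}\le(1-\tfrac\kappa2)\mathcal L_t+\tfrac12L\alpha^2\|u_{t+1}\|^2+86\kappa\,dGD\eta .$$
In each coordinate, $\delta\le s_t^2\le\delta+G^2t^2$. By (3) and summation by parts,
$$\sum_{t=1}^T(1-\tfrac\kappa2)^{T-t}u_t^2\le\frac2\kappa+\frac1h\log\Big(1+\frac{G^2T^2}\delta\Big).$$
Iterating and substituting $\alpha^2/\kappa=2^{14}D^2\eta$ and $\alpha^2/h=D^2\eta^2$ completes the proof. ∎

### B. The Lower Bound

We prove Theorem 3. Algorithm 1 is invariant under rescaling $(x,\alpha)$ and under rescaling $(g,\sqrt\delta)$. Summing $d$ copies of an instance multiplies its error by $d$. So we may take $d=1$, $\mathbf Q=[-2,2]$ and $G^2=2$.

Every instance below has $g_t=-F'(x_t)+\xi_t$. Here $F'$ is the subgradient of least absolute value, and $|F'|\le1$. The $\xi_t$ are independent and symmetric with variance at most $1$, and they are zero unless specified.

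Put
$$\gamma=\Big(\frac{c_0}{T\log T}\Big)^{1/3},\qquad \omega=\min\{1,hT\}.$$
The function $z^2/\sqrt{\delta+\omega z^2}$ increases from $0$ to $\infty$ on $z\ge0$. Hence a unique $M>0$ satisfies
$$\alpha M^2=\gamma\sqrt{\delta+\omega M^2}. \tag{11}$$

We choose large constants $C_1,C_2$, then a small constant $c_0$, and finally $T_0$. The constants hidden in $\lesssim$ and $\asymp$ never depend on $c_0$, $T$ or the parameters. Terms $o(1)$ are uniform in the parameters. We will use
$$1-\beta^j\asymp\min\{1,hj\},\qquad \sum_{i\le j}h\beta^{j-i}i^2\asymp j^2\min\{1,hj\}. \tag{12}$$

An *$(\ell,b)$-kick* is the noise that, at each time $T\le t<T+\ell$, takes the values $\pm b$ with probability $1/(2\ell)$ each and is zero otherwise. It is admissible if $b^2\le\ell$. Each time in this window has probability at least $1/(e\ell)$ of carrying the only nonzero value. If $F$ is even and $x_1=0$, the algorithm rests until that time. Hence
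$$\mathbb EF(x_{T+\ell})\ge\frac1{e\ell}\sum_{j=1}^\ell F(y_{j+1}), \tag{13}$$
where $(y_j)$ is the trajectory with $y_1=0$, $g_1=b$ and no further noise.

In each of four cases, we construct an error $\gtrsim\gamma$ at some time in $[T,CT]$.

**Case 1: large steps, $M<1/\gamma$.** Let $H_k=\sqrt{\delta+k(1-\beta^k)}$ and $n=\lceil\gamma^{-2}\rceil\le T$. Since $\sqrt n>M$, (11) gives
$$\alpha n\ge\gamma\sqrt{\delta+\omega n}\ge H_n/\sqrt n.$$
Let $k\le n$ be the least positive integer with $\alpha k^{3/2}\ge H_k/6$. Take $F(x)=|x|/(2\sqrt k)$ and a $(k,\sqrt k)$-kick.

If $k=1$, then $y_2\ge1/6$. If $k\ge2$, minimality gives $\alpha k^{3/2}<H_k/2$. For $j\le k$, the unclipped response has $m_j\in[\sqrt k/2,\sqrt k]$. Since $1-\beta^j\ge(j/k)(1-\beta^k)$, it also has $\frac12\sqrt{j/k}\,H_k\le s_j\le H_k$. Therefore
$$\frac j{12k}\le y_{j+1}\le\frac{4\alpha k^{3/2}}{H_k}<2,$$
and no clipping occurs. In both situations, (13) gives $\mathbb EF(x_{T+k})\gtrsim k^{-1/2}\gtrsim\gamma$.

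**Case 2: small steps, $M\ge C_1\gamma T$.** Take $F(x)=\gamma|x|$ and $x_1=1$. While the iterates are positive and $j\le T$, we have $|m_j|=\gamma j\le M$. By (12),
$$s_j\gtrsim\sqrt{j/T}\,\sqrt{\delta+\omega m_j^2}.$$
By (11), step $j$ therefore has length $\lesssim\sqrt{T/j}\,\gamma/M$. The total displacement up to time $T$ is $\lesssim\gamma T/M\le1/C_1$. For large $C_1$, this gives $F(x_T)\ge\gamma/2$.

From now on, $1/\gamma\le M\le C_1\gamma T$.

**Case 3: short memory, $h\ge C_2\gamma^2\log T$.** Here $\omega=1$. Take $F(x)=\gamma|x|$, write $z_t=m_t/\gamma$, and let
$$\phi(z)=\frac\alpha\gamma\Big(\sqrt{\gamma^2z^2+\delta}-\sqrt\delta\Big).$$
This function is even and convex, and $\phi(z)\le z\phi'(z)\le2\phi(z)$. By (11), $z\phi'(z)=1$ at $z=M/\gamma$.

Let $\tau$ be the least positive element of $\mathbb Z+\frac12$ with $\phi(\tau)\ge1$. Then $M/\gamma\le\tau\le2M/\gamma+1$. Since $\phi(z)/z^2$ is nonincreasing for $z>0$,
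$$\gamma^{-2}\le\tau\le3C_1T,\qquad \phi(\tau)=1+o(1),\qquad \phi'(2\tau)\le5/\tau .$$
Put $\ell=\lceil20\gamma^2\tau^2\rceil\ge20\tau$.

Consider an unclipped trajectory that starts either with $x_1=0$ and $z_1=\tau$, or with $x_1=1$ and $z_1\in\{-\frac12,-\frac32\}$, and that has no later noise. With $\sigma_t=\operatorname{sign}(x_t)$, it obeys
$$z_t=z_{t-1}-\sigma_t\quad(t\ge2),\qquad x_{t+1}-x_t=\phi'(z_t)\,r_t/s_t .$$
We claim that
$$A_t:=|x_{t+1}|+\phi(z_t)\in[3/4,5/4]\qquad\text{for }1\le t\le\ell. \tag{14}$$
In particular, the projection is inactive.

Whenever $|z_j|\le2\tau$, step $j$ has length at most $5/(\tau\sqrt h)=o(1)$. So $A_1=1+o(1)$. Suppose (14) holds before time $t$. By convexity, $|z_j|\le5\tau/4$ for $j<t$, and so $|z_t|\le2\tau$. For $2\le j\le t$, the mean value theorem gives
$$|A_j-A_{j-1}|\le\frac{10}{\tau\sqrt h}\mathbf 1_{\{\sigma_{j+1}\ne\sigma_j\}}+\frac5\tau\Big|\frac{r_j}{s_j}-1\Big|+|\phi'(z_j)-\phi'(z_{j-1})| . \tag{15}$$

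Call a maximal interval of times $j\ge2$ with constant $\sigma_j$ a *run*. On a run, $z_j$ is monotone. The first term of (15) occurs at most once, and the last terms sum to at most $10/\tau$.

For the middle terms, we use
$$s_j^2-s_{j-1}^2=\beta(s_{j-1}^2-s_{j-2}^2)+h(m_j^2-m_{j-1}^2).$$
This shows that $s_j$ changes direction at most once while $m_j^2$ is monotone. Thus $s_j$ has at most four monotone pieces on a run. Since $z_j\in\mathbb Z+\frac12$, we have $h\gamma^2/4\le v_j\le4\gamma^2\tau^2$. So $\log s_j^2$ ranges over an interval of length $O(\log T)$. By (3), each run changes $A$ by $O(\log T/(h\tau))$.

It remains to count the runs. If $j<t$ and $\sigma_{j+1}\ne\sigma_j$, then $|x_{j+1}|=o(1)$. Hence $\phi(z_j)>5/8\ge\phi(\tau/2)$, and $|z_j|>\tau/2$. Consequently, every complete run with $\sigma\neq0$, except possibly the first, carries $\sigma z$ from above $\tau/2$ to below $-\tau/2$. It therefore lasts at least $\tau$ steps. Runs with $\sigma=0$ last one step, because $z_j\ne0$.

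There are thus $O(\ell/\tau)=O(\gamma^2\tau)$ runs up to time $t$, and
$$|A_t-A_1|\lesssim\gamma^2\log T/h\le1/C_2 .$$
For large $C_2$, this proves (14).

No run within $[1,\ell]$ lasts more than $5\tau/2$ steps. Each of the complete runs just described contains at least $\tau-1$ times with $|z_j|\le\tau/2$. At these times, $|x_{j+1}|\ge1/8$ by (14). So the average of $F(x_{j+1})$ over any $10\tau$ consecutive times in $[1,\ell]$ is $\gtrsim\gamma$.

If $\ell\le2T$, we use an $(\ell,\gamma\tau)$-kick and apply (13). If $\ell>2T$, we take $x_1=1$ and $\xi_1=\pm\gamma/2$, and average over $[T,T+10\tau)\subset[1,\ell]$. Either way, $\mathbb EF(x_t)\gtrsim\gamma$ for some $t\in[T,CT]$.

**Case 4: long memory, $h<C_2\gamma^2\log T$.** Now $hM\lesssim h\gamma T\lesssim c_0$. Round $M$ up to an integer, and put
$$S(t)=\sqrt{\delta+M^2\min\{1,ht\}}.$$
Then $S(t)$ is nondecreasing, $S(t)/\sqrt t$ is nonincreasing, and $\alpha M^2\asymp\gamma S(T)$. Therefore
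$$\zeta:=\frac{\alpha M^2}{S(M)}\lesssim\gamma\sqrt{T/M}\le\sqrt{\gamma^3T}=o(1).$$

Take $F(x)=(|x|-1)_+$ and $x_1=1+\sum_{j\le M}\alpha j/s_j$, where these $s_j$ are computed from $m_j=-j$. By (12), $s_j\gtrsim(j/M)^{3/2}S(M)$, so $x_1=1+O(\zeta)\in\mathbf Q$. After $M$ steps, $x_{M+1}=1$ and $m_M=-M$.

From then on, the iterate crosses $[-1,1]$ with constant momentum and bounces off the two slopes. Let the $k$-th bounce begin at time $t_k$, so that $|x_{t_k}|\le1<|x_{t_k+1}|$. Put $M_k=|m_{t_k}|$, so $M_1=M$. We prove by induction that $M_k\in[M/2,2M]$, up to and including the first $k$ with $t_k>T$.

Assume this for $M_1,\dots,M_k$. Up to time $t_k$, we have $|m_t|\le2M$. The times with $|m_t|<M/4$ form blocks of length $O(M)$. Each block can be matched with its own adjacent block of $\gtrsim M$ times with $|m_t|\ge M/4$. For the initial block we use the following times, and for every other block the preceding times. Since $hM\lesssim c_0$, matched blocks have comparable EMA weights. Hence
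$$s_t\asymp S(t)\qquad\text{for }M\le t\le t_k. \tag{16}$$
By time $t_j$, the interval $[-1,1]$ has been crossed $j$ times. So for $j\le k$,
$$j\lesssim\sum_{t=M+1}^{t_j}\frac{\alpha M}{S(t)}\lesssim\frac{\alpha Mt_j}{S(t_j)}. \tag{17}$$

During at most the first $3M_j$ steps of bounce $j$, we have $|m_t|\le4M$. Thus $s_t^2$ stays between $\beta^{6M}s_{t_j}^2$ and $s_{t_j}^2+96hM^3$. The values of $s_t$ then differ by a factor of at most $1+\theta_j$, where
$$\theta_j\asymp hM+hM^3/S(t_j)^2\lesssim1 .$$
It follows that bounce $j$ has height $\asymp\alpha M^2/S(t_j)\le\zeta$, and that its steps have length $O(\zeta/M)$. In particular, the iterate is not clipped and does not jump over $[-1,1]$.

Suppose $t_k\le T$. Then (17) gives $k\lesssim\gamma T/M$. If $ht_j\ge1$, then $\theta_j\lesssim hM$. If $ht_j<1$, then $t_j\le S(t_j)^2/(hM^2)$, so (17) gives $S(t_j)\gtrsim S(M)+jhM/\alpha$. Therefore
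$$\sum_{j\le k}\theta_j\lesssim khM+\sum_{j\ge1}\frac{hM^3}{(S(M)+jhM/\alpha)^2}\lesssim h\gamma T+\zeta\lesssim c_0+o(1). \tag{18}$$
In particular, each $\theta_j\le1/2$.

Consider bounce $j$, say on the right. Its successive momenta are $a,a-1,\dots,-b$, where $a=M_j$ and $b=M_{j+1}$. The total displacement without the first step is negative, and the total displacement without the last step is positive. Hence
$$a(a-1)<(1+\theta_j)\,b(b+1),\qquad b(b-1)<(1+\theta_j)\,a(a+1).$$
The second inequality applies to every momentum $-b\ge-2a$ reached during the bounce, and it fails for $b=2a$. So the bounce does end within $3a$ steps. The two inequalities give $|b-a|\le\theta_ja+2$. By (18) and $M\ge1/\gamma$,
$$\frac{|M_{k+1}-M|}M\lesssim c_0+o(1)+\frac{\gamma T}{M^2}=c_0+o(1).$$
For small $c_0$, this closes the induction.

Finally, let $k$ be the first index with $t_k>T$. All earlier bounces end by time $T+6M\le2T$. By (16), the speed at times $2T\le t\le t_k$ is
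$$\gtrsim\frac{\alpha M}{S(t)}\gtrsim\frac\gamma M\sqrt{\frac Tt}\gtrsim\frac1{\sqrt{Tt}}.$$
So $t_k\lesssim T$. Bounce $k$ reaches height $\gtrsim\alpha M^2/S(t_k)\gtrsim\gamma$ at time $t_k+M_k\in[T,CT]$. This completes the proof of Theorem 3. ∎

### C. Non-convergence of MI-FGSM and AdaMI-G

We prove Proposition 1. Since $g_t\in\{-1,1\}$, normalization has no effect.

**MI-FGSM.** Take $F(x)=|x|$ and $x_1=1$. Let $g_t=-1$ if $x_t>0$, and $g_t=1$ otherwise.

Suppose $\alpha\ge1/2$. A zero update direction is always followed by a nonzero one. Hence $\max\{|x_t|,|x_{t+1}|\}\ge1/4$ infinitely often.

Suppose $\alpha<1/2$, and put $n=\lceil1/\alpha\rceil$. The momentum moves in unit steps from $0$ to $-n$, then to $n$, and back to $0$. Meanwhile the iterate moves from $1$ to $1-(2n-1)\alpha>-2$ and back to $1$. The orbit is periodic, so $F(x_t)=1$ infinitely often.

**AdaMI-G.** Take $F(x)=x^2/8$, and let $g_t\in\{-1,1\}$ have conditional mean $-x_t/4$. Both values have probability at least $1/4$, and the variance is at least $3/4$. Since $v_t=1-\beta^t$, the momentum is scaled by the deterministic factor $a_t=\alpha/\sqrt{\delta+1-\beta^t}$, which tends to some $a>0$.

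Given the past, the two possible next iterates have the form $P_{\mathbf Q}(y\pm a_t)$. One of them has absolute value at least $\min\{a_t,2\}$. So we may assume that $a$ is below a small absolute constant.

For the state $(x,m)=(x_{t+1},m_t)$, put
$$I=\frac{x^2}4+am^2-\frac{axm}4=(1+O(\sqrt a))\Big(\frac{x^2}4+am^2\Big),\qquad \Phi=\Big(\frac1{10}-I\Big)_+^2 .$$
An unclipped step with factor $a$ and noise $\xi=g_{t+1}+x/4$ changes $I$ by exactly
$$\Delta I=a\xi(2m-x/4)+a\xi^2.$$
Hence $\mathbb E_t\Delta I\ge3a/4$ and $(\Delta I)^2\lesssim aI+a^2$. Moreover,
$$\Delta\Phi\le-2(\tfrac1{10}-I)_+\Delta I+(\Delta I)^2.$$

If $I\le1$, replacing $a$ by $a_{t+1}$ changes the next value of $\Phi$ by $o(1)$ as $t\to\infty$. If $I>1$ and $t$ is large, $\Phi$ vanishes before and after the step. A clipped step ends at $|x|=2$, where $\Phi=0$ for every momentum. In all cases,
$$\mathbb E_t\Delta\Phi\le a\big(C\min\{I,1\}-c\big)+o(1)$$
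with absolute constants $c,C>0$.

Since $\Phi$ is bounded, there is an absolute $\epsilon_0>0$ such that, for infinitely many $t$,
$$\Pr\big(\max\{|x|,\sqrt a\,|m|\}\ge\epsilon_0\big)\ge\epsilon_0.$$
Fix an absolute $\epsilon_1\ll\epsilon_0$, and consider the next $n=\lfloor\epsilon_1/\sqrt a\rfloor$ iterates on this event. Until a step is clipped,
$$x_{t+1+j}=x+m\sum_{i=1}^j a_{t+i}+O(\epsilon_1^2).$$
The main term is monotone in $j$, with increments $(1+o(1))am$. Its absolute value is therefore $\gtrsim\epsilon_0\epsilon_1$ for a constant fraction of the indices $j\le n$.

After a clipped step, the momentum points outward or is zero. The remaining iterates in the window then stay within $O(\epsilon_1^2)$ of the boundary. In either situation, the average of $F$ over the window exceeds an absolute positive constant. Hence so does $\limsup_t\mathbb EF(x_t)$. ∎
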